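# A SHORT PROOF OF THE STRONG APPROXIMATION OF THE SHORTT PROCESS

Claude

*Autonomous unpublished manuscript*

The shortt process compares the length of the shortest interval holding a fraction $t$ of a random sample with the length of the shortest interval of probability $t$. Einmahl and Geilen approximated it almost surely by a Kiefer process, at rate $(\log n)^{2/3}/n^{1/6}$ uniformly in $\eta\le t\le 1-\eta$, when the density is continuously differentiable and strictly unimodal and its derivative does not vanish at the endpoints of the intervals concerned. We give a short proof of this theorem, with the same assumptions and the same rate. An excess mass identity and one binomial tail bound reduce the shortt process directly to a uniform empirical process, to which the Komlós–Major–Tusnády theorem applies. Under the same assumptions the argument also gives an exponential inequality and a Berry–Esseen type bound.

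*Key words:* Bahadur representation, excess mass, Kiefer process, length of shortt, strong approximation.

*AMS Subject Classification:* Primary 62G20, 62G30; secondary 60F15, 60F17.

## 1. Introduction and the Main Result

Consider independent random variables $X_1,X_2,\dots$ with common law $P$, distribution function $F$ and density $f$, and let $P_n$ be the empirical measure of the first $n$ of them. With $J$ ranging over the compact intervals and $|\cdot|$ denoting Lebesgue measure, put

$$U_n(t)=\inf\{|J|:P_n(J)\ge t\},\qquad U(t)=\inf\{|J|:P(J)\ge t\},\qquad 0<t<1.$$

An interval attaining such an infimum is called a shortt, and its length serves as a robust measure of scale (see Rousseeuw and Leroy [15]). Weak convergence of the shortt process

$$\delta_n(t)=\sqrt n\,\frac{U_n(t)-U(t)}{U'(t)}$$

to a Brownian bridge is due to Grübel [6], and was extended to generalized quantile processes by Einmahl and Mason [5]. Einmahl and Geilen [4] strengthened it to an almost sure approximation.

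The aim of this note is to give a simpler proof of the theorem of [4]. We keep its assumptions, which are in force throughout.

**(A)** The density $f$ is continuously differentiable on $\mathbb R$. For some $-\infty\le\alpha<x_0<\beta\le\infty$ it increases strictly on $(\alpha,x_0]$, decreases strictly on $[x_0,\beta)$, and vanishes outside $(\alpha,\beta)$.

**(B)** There are $\varepsilon>0$ and $\alpha\le x_1<x_2<x_0<x_3<x_4\le\beta$ such that $|f'|>\varepsilon$ on $[x_1,x_2]\cup[x_3,x_4]$. The number $\eta\in(0,1/2)$ is such that this set contains the endpoints of the shortest intervals of probability $\eta$ and $1-\eta$.

A Kiefer process is a process of the form $K(n,t)=W(n,t)-tW(n,1)$, with $W$ a two-parameter Wiener process. As usual in strong approximation, the probability space may be enlarged. Write

$$\rho_n=\frac{(\log n)^{2/3}}{n^{1/6}}.$$

**Theorem 1.1** (Einmahl and Geilen [4]). *If* (A) *and* (B) *hold, there is a Kiefer process $K$ for which*

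$$\sup_{\eta\le t\le1-\eta}\bigl|\delta_n(t)-n^{-1/2}K(n,t)\bigr|=O(\rho_n)\quad a.s.$$

We check in Section 3 that the shortest interval $I_t$ of probability $t$ is unique, and that

$$\alpha_n(t)=\sqrt n\,\bigl(P_n(I_t)-t\bigr),\qquad 0<t<1,$$

is a uniform empirical process. Theorem 1.1 will then follow at once from a representation of Bahadur type.

**Theorem 1.2.** *If* (A) *and* (B) *hold, there are constants $C$ and $n_0$ such that, for each $n\ge n_0$, with probability at least $1-2n^{-2}$,*

$$\sup_{\eta\le t\le1-\eta}|\delta_n(t)+\alpha_n(t)|\le C\rho_n.$$

**Remark 1.** The almost sure version of Theorem 1.2 is implicit in [4]. The proof there first locates the intervals of given length and maximal empirical mass. It then approximates that maximal mass, inverts the approximation, and transforms back to lengths. It uses three limit theorems for oscillation moduli and a law of the iterated logarithm. We need none of these steps or results. We bound the length of every admissible interval from below, and exhibit one that nearly attains the bound.

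**Remark 2.** The ingredients have a history. Identity (2) below is the basis of the excess mass approach of Hartigan [7], Müller and Sawitzki [11] and Polonik [13], and conditions like (3) appear in [13]. Apart from [4], the closest work is Polonik [14], where Bahadur–Kiefer approximations for the volume of minimum volume sets are related to rates of convergence of the sets themselves. For recent uses of the identity see Berthet and Einmahl [2] and Ohn [12]. Absorbing empirical fluctuations into a deterministic loss is familiar from Kim and Pollard [8]. Lemma 3.2 is a standard type of estimate, proved by a grid argument as in Bahadur [1]. Our contribution is the direct two-sided argument that combines these ideas.

Section 2 contains two consequences of Theorem 1.2. Both theorems above are proved in Section 3, which does not depend on Section 2.

## 2. Applications

The applications of Theorem 1.1 to almost sure limiting behaviour are given in [4]. The probability bound in Theorem 1.2 yields distributional estimates as well. The first is an exponential inequality.

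**Theorem 2.1.** *Assume* (A) *and* (B), *and let $C$ and $n_0$ be as in Theorem 1.2. For $n\ge n_0$ and $x>0$,*

$$\Pr\Bigl(\sup_{\eta\le t\le1-\eta}|\delta_n(t)|>x+C\rho_n\Bigr)\le 2e^{-2x^2}+2n^{-2}.$$

*Proof.* Combine Theorem 1.2 with the inequality $\Pr(\sup_t|\alpha_n(t)|>x)\le2e^{-2x^2}$ of Massart [10]. □

The second is a rate in the central limit theorem. Let $\Phi$ be the standard normal distribution function.

**Theorem 2.2.** *Under* (A) *and* (B),

$$\sup_{\eta\le t\le1-\eta}\ \sup_{x\in\mathbb R}\Bigl|\Pr(\delta_n(t)\le x)-\Phi\bigl(x/\sqrt{t(1-t)}\bigr)\Bigr|=O(\rho_n).$$

*Proof.* Since $nP_n(I_t)$ is binomial, the Berry–Esseen theorem gives the bound $O(n^{-1/2})$ when $\delta_n$ is replaced by $-\alpha_n$. By Theorem 1.2, passing to $\delta_n$ costs $2n^{-2}$ and a shift of $x$ by $\pm C\rho_n$. This shift changes the normal term by $O(\rho_n)$, uniformly in $x$ and $t\in[\eta,1-\eta]$. □

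## 3. Proof of Theorem 1.1

The only substantial result we quote is the theorem of Komlós, Major and Tusnády [9] (see also [3], Section 4.4). If $V_1,V_2,\dots$ are independent and uniform on $(0,1)$, then, on an enlarged probability space, there is a Kiefer process $\tilde K$ with

$$\sup_{0\le t\le1}\Bigl|\sum_{i=1}^n\bigl(\mathbf 1_{\{V_i\le t\}}-t\bigr)-\tilde K(n,t)\Bigr|=O\bigl((\log n)^2\bigr)\quad\text{a.s.}\tag{1}$$

We first describe the intervals $I_t$. Let $M=f(x_0)$. By (A), for $0<y<M$ the set $\{f\ge y\}$ is a compact interval. Its endpoints are the two solutions of $f(x)=y$, and they move continuously and strictly monotonically with $y$. Hence $G(y)=P(\{f\ge y\})$ decreases continuously and strictly from $1$ to $0$ on $[0,M]$. For $0<t<1$ define

$$\lambda_t=G^{-1}(t),\qquad I_t=[a_t,b_t]=\{f\ge\lambda_t\},$$

so that $P(I_t)=t$. The variables $V_i=G(f(X_i))$ satisfy $V_i\le t$ if and only if $X_i\in I_t$. They are therefore independent and uniform on $(0,1)$, and $\alpha_n$ is their empirical process.

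The function $f-\lambda_t$ is nonnegative on $I_t$ and negative elsewhere. Integrating it over a compact interval $J$ and over $I_t$, and subtracting, gives the excess mass identity

$$\lambda_t\bigl(|J|-|I_t|\bigr)=P(J)-t+\int_{J\triangle I_t}|f-\lambda_t|\,dx.\tag{2}$$

In particular, $I_t$ is the unique shortest compact interval of probability at least $t$, and $U(t)=|I_t|$.

**Lemma 3.1.** *We have $U'(t)=1/\lambda_t$ for $0<t<1$. Moreover, there is an $s_0>0$ such that*

$$\bigl|\{x:|f(x)-\lambda_t|\le s\}\bigr|\le 4s/\varepsilon,\qquad \eta\le t\le1-\eta,\quad 0<s\le s_0.\tag{3}$$

*Proof.* For $u<t$ we have $\lambda_t\le f\le\lambda_u$ on $I_t\setminus I_u$. Thus $(t-u)/(U(t)-U(u))$ lies between $\lambda_t$ and $\lambda_u$, and the first claim follows from the continuity of $t\mapsto\lambda_t$.

By (B) and monotonicity, $|f'|>\varepsilon$ at both solutions of $f(x)=y$ whenever $\lambda_{1-\eta}\le y\le\lambda_\eta$. By continuity, this remains true for $y\in[\lambda_{1-\eta}-s_0,\lambda_\eta+s_0]\subset(0,M)$ if $s_0$ is small. The set in (3) then consists of two intervals, each of length at most $2s/\varepsilon$. □

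From now on let

$$r=r_n=(\log n/n)^{1/3},$$

and note that $\sqrt n\,r^2=\rho_n$. The next lemma is the only probability estimate needed for Theorem 1.2.

**Lemma 3.2.** *For $n\ge12$, with probability at least $1-2n^{-2}$,*

$$|P_n(A)-P(A)|\le rP(A)+5r^2\quad\text{for all intervals }A.\tag{4}$$

*Proof.* Cut the line into $n$ intervals of probability $1/n$, called cells. Let $B$ be a union of consecutive cells, and put $p=P(B)$. Since $e^\theta-1-\theta\le\theta^2$ for $|\theta|\le1$, we have for $\theta=\pm r$

$$E\,e^{\theta n(P_n(B)-p)}=e^{-\theta np}\bigl(1+p(e^\theta-1)\bigr)^n\le e^{npr^2}.$$

Markov's inequality gives

$$\Pr\bigl(|P_n(B)-p|>rp+4r^2\bigr)\le2e^{npr^2-nr(rp+4r^2)}=2n^{-4}.$$

There are at most $n^2$ such sets $B$. So with probability at least $1-2n^{-2}$, all of them satisfy $|P_n(B)-P(B)|\le rP(B)+4r^2$.

Any interval $A$ lies between two such sets (the smaller possibly empty) which differ by at most two cells. Therefore

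$$|P_n(A)-P(A)|\le r\bigl(P(A)+2/n\bigr)+4r^2+2/n.$$

This proves (4), because $r\le1$ and $4/n\le r^2$ for $n\ge12$. □

*Proof of Theorem 1.2.* Suppose that (4) holds. The rest of the argument is deterministic, and "large $n$" refers to a threshold that depends neither on $t$ nor on the sample. Fix $t\in[\eta,1-\eta]$ and write

$$I=I_t,\qquad\lambda=\lambda_t,\qquad R=t-P_n(I).$$

Since $\delta_n(t)+\alpha_n(t)=\sqrt n\,\{\lambda(U_n(t)-U(t))-R\}$, it suffices to show that, for large $n$,

$$-C_1r^2\le\lambda\bigl(U_n(t)-U(t)\bigr)-R\le C_2r^2,\tag{5}$$

with constants $C_1,C_2$ independent of $t$ and $n$.

*Lower bound.* Let $J$ be any compact interval with $P_n(J)\ge t$. The set $J\triangle I$ is a disjoint union of at most two intervals, each contained in $J\setminus I$ or in $I\setminus J$. Applying (4) to these, and using $f\le M$, we get

$$P_n(J)-P(J)\le P_n(I)-P(I)+Mr|J\triangle I|+10r^2.$$

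Hence $P(J)-t\ge R-Mr|J\triangle I|-10r^2$, and (2) yields

$$\lambda\bigl(|J|-U(t)\bigr)\ge R-10r^2+\int_{J\triangle I}\bigl(|f-\lambda|-Mr\bigr)\,dx.$$

The integrand is at least $-Mr$. By (3), for large $n$ it is negative only on a set of measure at most $4Mr/\varepsilon$. So the integral is at least $-4M^2r^2/\varepsilon$, wherever $J$ lies. Taking the infimum over $J$ gives the left inequality in (5), with $C_1=10+4M^2/\varepsilon$.

*Upper bound.* We move the right endpoint of $I$. Let $m=\lambda_{1-\eta}$, so that $0<m\le\lambda$, and let $L$ be the maximum of $|f'|$ on $[b_\eta-1,b_{1-\eta}+1]$. Set

$$C_2=\frac{4L}{m^2}+\frac{2M}{m}+5,\qquad w=\frac{R+C_2r^2}{\lambda},\qquad J=[a_t,b_t+w].$$

By (4), $|R|\le r+5r^2$. For large $n$, therefore, $|w|\le2r/m<\min\{1,U(\eta)\}$. Then $A=J\triangle I$ is an interval of length $|w|$ with endpoint $b_t$. It is added to $I$ if $w\ge0$, and removed from $I$ if $w<0$.

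Since $f(b_t)=\lambda$, we have $|f-\lambda|\le L|w|$ on $A$. Another use of (4) gives

$$\bigl|P_n(A)-\lambda|w|\bigr|\le Lw^2+Mr|w|+5r^2\le C_2r^2.$$

For either sign of $w$ it follows that

$$P_n(J)\ge P_n(I)+\lambda w-C_2r^2=t.$$

Thus $U_n(t)\le|J|=U(t)+w$, which is the right inequality in (5). □

*Proof of Theorem 1.1.* Apply (1) to $V_i=G(f(X_i))$ and take $K=-\tilde K$, which is again a Kiefer process. By Theorem 1.2, the Borel–Cantelli lemma and (1), almost surely and uniformly in $\eta\le t\le1-\eta$,

$$\bigl|\delta_n(t)-n^{-1/2}K(n,t)\bigr|\le|\delta_n(t)+\alpha_n(t)|+\bigl|\alpha_n(t)-n^{-1/2}\tilde K(n,t)\bigr|=O(\rho_n)+O\Bigl(\frac{(\log n)^2}{\sqrt n}\Bigr)=O(\rho_n).\qquad\square$$
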